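\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\x}{\mathbf{x}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Var}{Var}
\journal{ArXiv}

\begin{document}
\begin{frontmatter}

\title{Opinion Dynamics in Multiplex Networks with Gradual Markov Switching: A Topological Criterion for Predicting Consensus from Expected Opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study opinion dynamics on multiplex networks whose layers are switched on and off by a Markov chain, and whose agents may give no weight to their own opinions. We ask when the expected opinions, conditioned on the initial and current sets of active layers, predict the actual ones. We answer this for gradual switching: the allowed sets of active layers form a connected simplicial complex $K$, and the possible steps are those that change at most one layer. Consensus in expectation implies almost sure consensus on every finite network if and only if the fundamental group of $K$ has no proper subgroup of finite index. The mean-square consensus time is within a network-independent factor of the consensus time of the expected opinions if and only if $K$ is simply connected. Both properties are therefore undecidable. For every $K$, a comparison of the two times holds on networks with a leader and on bidirectional equal-neighbor networks of bounded degree. It also holds under every irreducible aperiodic Markov schedule that keeps one layer active, whatever the links of that layer are.
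\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Introduction}

People form their opinions on several platforms, and they attend to only some of them at any moment. A multiplex network with on and off layers describes this situation. Talebi, Boroujeni and Razi \cite{source} studied a coordination game on such a network, with one layer always active and a second one active at even times. Their agents may be fully open-minded, i.e., have no self-loop. They showed that the union of the layers then no longer decides consensus, and they proposed more layers and random switching as the next questions.

Under random switching, the natural object to compute is the expected opinion profile. It obeys a deterministic linear recursion, so the usual tools for a single Markov chain apply to it. However, expected opinions can agree for two reasons. The agents may really agree, or they may be split into camps whose membership is shuffled by the schedule. In the classical theory, self-loops rule out the second possibility. We want to know what rules it out when there are no self-loops, and when the expected opinions also give the right time scale.

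We answer both questions for schedules that switch one layer at a time (Assumption~\ref{as:gradual}). The sets of layers that may be active together form a simplicial complex $K$, and the answer depends only on its fundamental group $\pi_1(K)$. Let $\bar T$ be the consensus time of the expected opinions, given the initial and current active sets, and let $T\geq\bar T$ be the corresponding mean-square consensus time. Theorems~\ref{thm:consensus} and~\ref{thm:rate} give three cases.
\begin{enumerate}
\item If $\pi_1(K)$ is trivial, then $T\leq C\bar T$ on every network. The constant depends on the schedule, but not on the number of agents, the links or their weights.
\item If $\pi_1(K)$ is nontrivial but has no proper subgroup of finite index, then $\bar T<\infty$ implies $T<\infty$, but $T/\bar T$ is unbounded over networks.
\item Otherwise, some network has $\bar T<\infty$ and $T=\infty$.
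\end{enumerate}
For instance, suppose that there are at least three platforms and that any $q$ or fewer of them can be active together. For $q=2$, expected opinions can announce a consensus that never occurs. For $q\geq3$, they give the consensus time of every network up to a constant.

The three features of the model in \cite{source} each remove the obstruction: an always active layer, bidirectional links (with bounded degrees), and a leader. Propositions~\ref{prop:rate} and~\ref{prop:leader} give the precise statements.

After a review of earlier work, Section~\ref{sec:model} sets up the model. Section~\ref{sec:conv} treats convergence and Section~\ref{sec:rate} its rate. Section~\ref{sec:ex} gives examples and the undecidability result, and Section~\ref{sec:concl} concludes.

\subsection{Related Work}

The coordination game goes back to \cite{ghaderi}. For deterministic switching, \cite{ren} proved consensus from self-loops and joint spanning trees, and \cite{nowak} replaced the self-loops by a fixed aperiodic subgraph. The references \cite{source,shiu} treat periodically switching multiplex networks through the product of the matrices over one period.

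For random networks with positive diagonals, \cite{tj08,tj10} showed that the expected matrix decides consensus under independent identically distributed and under stationary ergodic switching. The reference \cite{matei} treats average consensus over Markovian graphs, and \cite{touri} treats independent, balanced, strongly aperiodic chains. Mean-square behavior is usually analyzed through second-moment equations, whose dimension is quadratic in the number of agents \cite{fagnani,cen}. The closest quantitative result that we know is \cite{kqs}. It bounds the spectral gaps of memoryless pairwise exchange models by that of a single random walk, up to a factor determined by the local update rule. Our upper bound uses the decrease of a weighted variance, as do \cite{touri,kqs}, but it allows memory in the schedule and needs no self-loops, balance or reversibility.

For irreducible families of non-negative matrices without zero rows or columns, \cite{pv} showed that the only obstruction to a positive product is a partition that all the matrices permute. Theorem~\ref{thm:consensus} rests on a permutation action of this kind, which in our setting is an action of $\pi_1(K)$. Its proof uses maximal sets of states that can never be merged, an idea from the road coloring problem \cite{ckk,trahtman}.

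Three further ideas are borrowed. The relation between local changes of a walk and homotopy appears in \cite{wrochna}, and it leads to undecidability results in symbolic dynamics \cite{homshift}. Our treatment of rare blocks of the schedule that cannot be rearranged follows the study of kinetically constrained models \cite{mt}. Lemma~\ref{lem:escape} adapts an entropy argument from \cite{ek}; see \cite{lp} for sharper bounds for symmetric walks. To our knowledge, neither of our two criteria, nor a network-independent comparison of $T$ and $\bar T$ under Markov switching without self-loops, has appeared before.

\section{Model and Preliminaries}\label{sec:model}

\subsection{The multiplex network}

A \emph{network} consists of agents $\mathcal I=\{1,\ldots,n\}$, $n\geq2$, and a row stochastic $n\times n$ matrix $\A_\alpha$ for each layer $\alpha\in\{1,\ldots,L\}$. Agent $j$ is a neighbor of agent $i$ in layer $\alpha$ if $[\A_\alpha]_{ij}>0$. The network is \emph{equal-neighbor} if the positive entries within each row are equal, as in \cite{source}. A \emph{leader} is an agent that is its own only neighbor in every layer. Our positive results allow arbitrary weights, and our counterexamples are equal-neighbor.

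We write $[M]_i$ for row $i$ of $M$. For a stochastic matrix, let $\tau(M)=\frac12\max_{i,j}\|[M]_i-[M]_j\|_1$. This coefficient is convex, submultiplicative and at most one.

\subsection{The activation schedule}

A \emph{mode} is a nonempty set of layers. A \emph{schedule} is a stationary, irreducible and aperiodic Markov chain $(\sigma_t)$ on a set $\mathcal S$ of modes, with stationary distribution $\varpi$. Our two theorems concern the following \emph{gradual} schedules.

\begin{assumption}\label{as:gradual}
\begin{enumerate}
\item The modes are the nonempty faces of a connected simplicial complex $K$ whose vertices are the layers. In particular, every nonempty subset of a mode is a mode.
\item The transition from mode $a$ to mode $b$ has positive probability if and only if $|a\triangle b|\leq1$.
\end{enumerate}
\end{assumption}

We use standard facts on fundamental groups and covering spaces \cite[Chapter 1]{hatcher}. The complex $K$ is simply connected if $\pi_1(K)$ is trivial, and subgroups of index $r$ give connected covers of $K$ with $r$ sheets.

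\subsection{Agents' opinion dynamics}

In mode $a$, agent $i$ chooses the opinion $y$ that minimizes $\sum_{\alpha\in a}\sum_j[\A_\alpha]_{ij}(y-x_j(t))^2$. Hence,
\begin{equation}\label{eq:dyn}
\x(t+1)=A_{\sigma_t}\x(t),\qquad A_a:=\frac1{|a|}\sum_{\alpha\in a}\A_\alpha .
\end{equation}
We say that \emph{consensus is reached almost surely} if $\tau(A_{\sigma_{t-1}}\cdots A_{\sigma_0})\to0$ almost surely. All opinions then converge to a common limit, for every $\x(0)$. Define
\begin{align*}
\bar d(t)&=\max\big|\E[x_i(t)-x_j(t)\mid\sigma_t=a,\sigma_0=b]\big|,\\
d(t)&=\max\E\big[(x_i(t)-x_j(t))^2\mid\sigma_t=a,\sigma_0=b\big]^{1/2},
\end{align*}
where the maxima run over $\x(0)\in[0,1]^n$, agents $i,j$, and pairs $(a,b)$ of positive probability. Let
\[
\bar T=\min\{t:\bar d(t)\leq\tfrac12\},\qquad T=\min\{t:d(t)\leq\tfrac12\},
\]
with $\min\emptyset=\infty$. Clearly, $1\leq\bar T\leq T$.

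It is convenient to reverse time. Let $(\xi_u)_{u\in\mathbb Z}$ be the stationary time reversal of the schedule, $P$ its transition matrix, and $p$ the smallest positive entry of $P$. Assumption~\ref{as:gradual} is preserved by reversal. We write $\Prob_a$ and $\E_a$ for conditioning on $\xi_0=a$, and set
\[
M_t=A_{\xi_1}\cdots A_{\xi_t},\qquad \bar M_{ab}(t)=\E_a[M_t\mid\xi_t=b].
\]
Then $(\sigma_t,\sigma_0,\x(t))$ has the law of $(\xi_0,\xi_t,M_t\x(0))$, so $\bar d(t)=\max_{a,b}\tau(\bar M_{ab}(t))$. Conditioning on an intermediate mode gives
\begin{equation}\label{eq:submult}
\bar d(t+t')\leq\bar d(t)\,\bar d(t').
\end{equation}
Since $P^t(a,b)\to\varpi(b)$, the positive entries of the matrices $P^t$ are bounded below uniformly in $t$.

Given $\xi$, row $i$ of $M_t$ is the law of a \emph{walker} that starts at $i$ and, at step $u$, picks a layer $\alpha_u\in\xi_u$ uniformly and moves according to $\A_{\alpha_u}$. The mode and the walker together form a Markov chain on $\mathcal S\times\mathcal I$, with $t$-step transition probabilities $P^t(a,b)[\bar M_{ab}(t)]_{ij}$. Thus, $\bar T$ is a mixing time of one explicit chain with $n|\mathcal S|$ states.

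\subsection{Paths of modes}

A \emph{path} of length $|w|=R$ is a sequence $w=(w_0,\ldots,w_R)$ of modes with $P(w_{u-1},w_u)>0$ for all $u$. Its matrix is $M(w)=A_{w_1}\cdots A_{w_R}$. A \emph{pause} is a step with $w_u=w_{u-1}$.

Two paths with the same length $R$ and the same ends \emph{$\delta$-overlap} if there is a stochastic matrix $B$ such that both of their matrices are entrywise at least $\delta^RB$. They are \emph{$\delta$-linked} if they are joined by a sequence of paths in which consecutive ones $\delta$-overlap.

A \emph{flip} turns a path into another path by replacing one interior mode with a mode that intersects it. Paths related by a flip $(1/L)$-overlap in every network: to obtain $B$, put the matrix of a common layer at the position of the flip.

\begin{lemma}\label{lem:flip}
Let Assumption~\ref{as:gradual} hold.
\begin{enumerate}
\item[(a)] Paths of equal length that coincide after their pauses are deleted are connected by flips.
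\item[(b)] If two paths are homotopic in $K$ with fixed ends, then they are connected by flips after pauses are prefixed to bring them to any sufficiently large common length.
\end{enumerate}
\end{lemma}

\begin{proof}
The change $(a,a,b)\leftrightarrow(a,b,b)$ is a flip, which proves (a).

For (b), we use the standard cubical subdivision of $K$ \cite[Chapter 4]{bp}. Its vertices are the modes, its edges join modes that differ in one layer, and its squares have corners $c$, $c\cup\{\alpha\}$, $c\cup\{\alpha,\beta\}$, $c\cup\{\beta\}$ with $c\neq\emptyset$. Up to pauses, a homotopy of edge paths is a finite sequence of moves of two kinds: inserting or deleting a backtrack, and replacing two consecutive sides of a square by the other two. Pad all paths of this sequence with pauses to a common length. By (a), the pauses can be placed wherever they are needed. The first move is then the flip $(a,a,a)\leftrightarrow(a,b,a)$. The second is a flip because all corners of the square contain $c$.
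\end{proof}

\section{Convergence of the Opinion Profile}\label{sec:conv}

We begin with an example. Take three layers $\beta\in\mathbb Z_3$, of which at most two are active at a time, so that $K$ is a hollow triangle. Take six agents $j\in\mathbb Z_6$. In layer $\beta$, the only neighbor of $j$ is the agent among $j-1,j,j+1$ that is congruent to $\beta$ modulo $3$. As a gradual schedule moves around the triangle, a walker follows it around the hexagon. If the layer $j\bmod3$ belongs to $\xi_0$, the walkers from $j$ and $j+3$ stay on opposite vertices or edges forever, and consensus fails. Yet the parity of the number of turns becomes uniform, so the expected opinions agree in the limit.

To see that this mechanism is the only one, we describe the camps of an arbitrary network. Write $i\approx_aj$ if $\|[M_t]_i-[M_t]_j\|_1\to0$ almost surely under $\Prob_a$. This is an equivalence relation. Call $i$ and $j$ \emph{$a$-separated} if $[M(w)]_i$ and $[M(w)]_j$ have disjoint supports for every path $w$ from $a$, including the path of length zero. Separated agents are not equivalent.

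Let $r\geq1$ be the largest number of pairwise $a$-separated agents, over all modes $a$. A \emph{frame at $a$} is an ordered $r$-tuple of pairwise $a$-separated agents. Let $\mathcal Q_a$ be the set of frames at $a$ modulo entrywise $\approx_a$.

\begin{lemma}\label{lem:frames}
The following hold for every schedule and every network.
\begin{enumerate}
\item[(a)] For a path $w$ from $a$ to $b$, replacing each entry $i$ of a frame by any agent in the support of $[M(w)]_i$ gives a well-defined map $\phi_w:\mathcal Q_a\to\mathcal Q_b$. Concatenation of paths corresponds to composition of maps, and flips do not change $\phi_w$.
\item[(b)] If $r=1$, then consensus is reached almost surely and $T<\infty$. If $r\geq2$, then $\tau(M(w))=1$ for every path $w$, and $T=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the definition of separation, every replacement as in (a) gives a frame at $b$. In particular, frames exist at every mode.

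We claim that if two frames at $a$ agree except for one entry, which is $i$ in one and $i'$ in the other, then $i\approx_ai'$. Let $\mathcal T$ be the set of all such triples $(a,i,i')$, with $i=i'$ allowed. Run two walkers from $i$ and $i'$, independently given the schedule. Together with the mode, they form a finite Markov chain, and this chain stays in $\mathcal T$ by the previous paragraph. From every state in $\mathcal T$, the walkers meet with positive probability, since otherwise there would be $r+1$ pairwise separated agents. Hence, they meet almost surely, and the coupling inequality, applied given the schedule, proves the claim.

(a) By the claim, if $i$ belongs to a frame at $a$, then the support of $[M(w)]_i$ lies in one class of $\approx_b$. Suppose that $j\approx_ai$ also belongs to a frame at $a$. Since $w$ has positive probability, $([M(w)]_i-[M(w)]_j)M_t\to0$ almost surely under $\Prob_b$. Therefore, the two supports lie in the same class, and $\phi_w$ is well defined. The composition rule follows from the definition. If $w$ and $w'$ differ by a flip, the supports of $[M(w)]_i$ and $[M(w')]_i$ intersect for every $i$, so $\phi_w=\phi_{w'}$.

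(b) If $r=1$, the claim shows that all agents are equivalent at every mode. Thus, $\E\tau(M_t)\to0$ and $d(t)\to0$. As $\tau(A_{\sigma_{t-1}}\cdots A_{\sigma_0})$ is non-increasing in $t$, it tends to zero almost surely.

If $r\geq2$, let $i,j$ be two entries of a frame at $a$. For every path $w$ from $a$ to $b$, rows $i$ and $j$ of $M(w)$ are supported in two different classes of $\approx_b$. So $\tau(M(w))=1$. Give each class of $\approx_b$ an independent fair bit as its initial opinion. The mean square of $[M(w)\x(0)]_i-[M(w)\x(0)]_j$ is then $1/2$ for each $w$. Averaging over $w$ and fixing the best bits gives $d(t)^2\geq1/2$ for all $t$.
\end{proof}

\begin{theorem}\label{thm:consensus}
Under Assumption~\ref{as:gradual}, the following are equivalent.
\begin{enumerate}
\item[(i)] Every network with $\bar T<\infty$ reaches consensus almost surely.
\item[(ii)] The group $\pi_1(K)$ has no proper subgroup of finite index.
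\end{enumerate}
If (ii) fails, there is a network with $\bar T<\infty$ and $T=\infty$ in which every agent has one neighbor in each layer.
\end{theorem}

\begin{proof}
Assume (ii), and take a network that does not reach consensus almost surely, so that $r\geq2$. Fix a mode $a$, and let $\theta=\phi_{(a,a)}$ be the map of one pause. It is a bijection of the nonempty finite set $Y=\bigcap_k\theta^k(\mathcal Q_a)$. By Lemmas~\ref{lem:flip}(a) and~\ref{lem:frames}(a), $\theta$ commutes with $\phi_w$ for every loop $w$ at $a$. Hence, $\phi_w(Y)\subseteq Y$, and we can define
\[
\rho(w)=\theta^{-|w|}\circ\phi_w:Y\to Y .
\]
This map is unchanged when pauses are prefixed to $w$. By Lemma~\ref{lem:flip}(b), it depends only on the homotopy class of $w$. It respects concatenation, and it is the identity for the constant loop. So $\rho$ is a right action of $\pi_1(K)$ on $Y$. The stabilizers have finite index, and by (ii) the action is trivial.

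Let $t$ be a multiple of the order of $\theta$ on $Y$. Then every loop of length $t$ at $a$ fixes every element of $Y$. Let $i,j$ be two entries of a frame that represents such an element. Rows $i$ and $j$ of $\bar M_{aa}(t)$ are supported in the classes of $i$ and $j$ under $\approx_a$, which are disjoint. Thus, $\bar d(t)=1$ for arbitrarily large $t$, and $\bar T=\infty$ by \eqref{eq:submult}. This proves (i).

Now suppose that (ii) fails, and let $\hat K\to K$ be a connected finite cover with at least two sheets. The agents are the vertices of $\hat K$. Let $v$ lie over the layer $\alpha$. If $\{\alpha,\beta\}$ is a mode, the neighbor of $v$ in layer $\beta$ is the unique vertex over $\beta$ that equals $v$ or is adjacent to it. Otherwise, it is any fixed vertex over $\beta$.

Consecutive modes are nested. Hence, a walker that lies in a lift of the current mode follows the lifted path of modes from then on. Different lifts of a face are disjoint, so two vertices over the same layer of $a$ are $a$-separated. By Lemma~\ref{lem:frames}(b), consensus fails and $T=\infty$.

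On the other hand, every walker lies in a lift of $\xi_1$ after one step. At later steps, it is uniform on the current lifted face. The lifted chain on the faces of $\hat K$ is irreducible, because $\hat K$ is connected, and aperiodic, because it can pause. So the joint law of the mode and the walker has a limit that does not depend on the starting point. Dividing by $P^t(a,b)\to\varpi(b)$ gives $\bar d(t)\to0$.
\end{proof}

\section{Convergence Rate}\label{sec:rate}

We first prove an upper bound on $T$ in the following four cases.
\begin{enumerate}
\item[(A)] Assumption~\ref{as:gradual} holds and $K$ is simply connected.
\item[(B)] Assumption~\ref{as:gradual} holds, and $[\A_\alpha^2]_{ii}\geq\eta>0$ for all $\alpha$ and $i$.
\item[(C)] One layer belongs to every mode.
\item[(D)] All transitions between modes have positive probability, and the graph that joins intersecting modes is connected.
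\end{enumerate}
An equal-neighbor network satisfies the inequality in (B) with $\eta=\Delta^{-2}$ if, in each layer, every agent has at most $\Delta$ neighbors and has a reciprocal link or a self-loop.

\begin{lemma}\label{lem:link}
In each of the cases (A)--(D), there are $k_0\geq0$ and $\delta>0$ such that any two paths with the same length and ends, each having at least $k_0$ pauses, are $\delta$-linked. These constants depend only on the schedule, and on $\eta$ in case (B). In cases (C) and (D), $k_0=0$.
\end{lemma}

\begin{proof}
In case (C), if layer 1 is always active, every path of length $R$ satisfies $M(w)\geq L^{-R}\A_1^R$. In case (D), the interior modes can be changed one at a time by flips.

In cases (A) and (B), fix a shortest path $\gamma_{ab}$ from $a$ to $b$ for all modes $a,b$. It suffices to find $k_0$ and $\delta$ with the following property, for all $a$, all steps $b\to c$, and all $k\geq k_0$:
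\begin{quote}
$(*)$ The path made of $k$ pauses, $\gamma_{ab}$ and the step to $c$ is $\delta$-linked to the path of the same length made of pauses and $\gamma_{ac}$.
\end{quote}
Indeed, take a path from $a$ with at least $k_0$ pauses, move its pauses to the front, and apply $(*)$ to longer and longer initial segments. For $\delta\leq1$, a $\delta$-overlap of segments is a $\delta$-overlap of the whole paths. The number of pauses never decreases, since $\gamma_{ac}$ is shortest. We end at a path determined by the length and the ends.

In case (A), the two paths in $(*)$ are homotopic. Lemma~\ref{lem:flip}(b), applied to the finitely many triples $(a,b,c)$, gives $(*)$ with $\delta=1/L$.

In case (B), let $m=|\mathcal S|$ and $k_0=2m$. Both paths in $(*)$ have at most $m$ steps that are not pauses. By Lemma~\ref{lem:flip}(a), each can be rearranged into $h$ pauses followed by a path of the form $(a,w_1,w_1,\ldots,w_m,w_m)$, with the same $h\geq0$ for both. Since $A_e^2\geq(\eta/L)I$ for every mode $e$, both rearranged paths have matrices at least $(\eta/L)^mA_a^h$. So $(*)$ holds with $\delta=\eta/L$.
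\end{proof}

The idea of the next proof is that linked pieces of the schedule have nearly the same effect on the opinions, unless disagreement is lost during them. So either disagreement decreases, or the opinions stay close to a conditional expectation, which is nearly constant.

\begin{Proposition}\label{prop:rate}
In each of the cases (A)--(D), there is a constant $C$, depending only on the schedule and, in case (B), on $\eta$, such that every network with $\bar T<\infty$ satisfies
\[
d(t)\leq Ce^{-t/(C\bar T)}\quad\text{for all }t,\qquad \bar T\leq T\leq C\bar T .
\]
Moreover, let $0<\varepsilon<1$ and $t\geq C\bar T\log(n/\varepsilon)$. With probability at least $1-\varepsilon$, we have $\max_{i,j}|x_i(t)-x_j(t)|\leq\varepsilon$ for all $\x(0)\in[0,1]^n$ simultaneously.
\end{Proposition}

\begin{proof}
For a probability vector $\mu$, write $|y|_\mu^2=\sum_i\mu_iy_i^2$ and $\var_\mu(y)=\frac12\sum_{i,j}\mu_i\mu_j(y_i-y_j)^2$. Fix $f\in[0,1]^n$ and let
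\[
V(t)=\max_{a,\mu}\E_a\var_\mu(M_tf).
\]
Taking $\mu$ uniform on two agents gives, for all $a,i,j$,
\begin{equation}\label{eq:pair}
\E_a\big([M_tf]_i-[M_tf]_j\big)^2\leq4V(t).
\end{equation}
Fix $t$ and a pair $(a,\mu)$ that attains $V(t)$. For $0\leq u\leq t$, set
\[
f_u=A_{\xi_{u+1}}\cdots A_{\xi_t}f,\qquad\mu_u^\top=\mu^\top M_u,\qquad v_u=\var_{\mu_u}(f_u).
\]
If $w$ is the part of $\xi$ on $[u,u']$, the law of total variance gives
\begin{equation}\label{eq:total}
v_{u'}-v_u=\sum_j\mu_u(j)\var_{[M(w)]_j}(f_{u'})\geq0 .
\end{equation}
We have $\E_av_0=V(t)$, and the Markov property gives $\E_av_u\leq V(t-u)$. In particular, $V$ is non-increasing. We regard $F=f_0$ as a function of the trajectory of $\xi$, and put $F^u=\E_a[F\mid\xi_u,\ldots,\xi_t]$.

\emph{Step 1: the block length.} Let $\epsilon=1/128$. Under $\Prob_a$,
\[
\Prob_a(\xi_u=c\mid\xi_{u+R}=b)=P^u(a,c)\,\frac{P^R(c,b)}{P^{u+R}(a,b)},
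\]
and the last ratio tends to one as $R\to\infty$, uniformly in $u,a,b,c$. Also, the probability that a block of length $R$ with given ends has fewer than $k_0$ pauses tends to zero. This is trivial if $k_0=0$; otherwise, each unconditioned step is a pause with probability at least $p$, and the ends have probability bounded below.

So we can fix $R$, depending only on the schedule, with the following property. For all $u,b,b'$, the laws of $\xi$ on $[0,u+R]$ given $\xi_{u+R}=b$ and given $\xi_{u+R}=b'$ can be coupled so that the event
\[
\mathcal G=\{\text{the copies agree at $u$, and each has at least $k_0$ pauses on }[u,u+R]\}
\]
has probability at least $1-\epsilon$. We sample the two parts on $[u,u+R]$ first, and give the copies the same part on $[0,u]$ whenever they agree at $u$. For $u=0$, we also require this bound for independent copies with $b=b'$.

\emph{Step 2: changing a block.} Let $\omega,\omega'$ be trajectories from $a$ that agree outside $(u,u')$, where $u'-u\leq2R$. Let $w,w'$ be their parts on $[u,u']$. If $M(w)\geq\delta^{u'-u}B$ for a stochastic $B$, then Jensen's inequality gives, for every vector $y$,
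\[
[(B-M(w))y]_j^2\leq\sum_lB_{jl}\big(y_l-[M(w)y]_j\big)^2\leq\delta^{-2R}\var_{[M(w)]_j}(y).
\]
Now $F(\omega)=M_uM(w)f_{u'}$, where $M_u$ and $f_{u'}$ are the same for both trajectories, and $|M_uz|_\mu\leq|z|_{\mu_u}$ for all $z$. Hence, if $w$ and $w'$ $\delta$-overlap, \eqref{eq:total} gives
\[
|F(\omega)-F(\omega')|_\mu^2\leq2\delta^{-2R}\big[(v_{u'}-v_u)(\omega)+(v_{u'}-v_u)(\omega')\big].
\]
Suppose instead that $w$ and $w'$ have at least $k_0$ pauses each. By Lemma~\ref{lem:link}, they are joined by a sequence of at most $|\mathcal S|^{2R}$ overlapping paths. Each of these has probability at least $p^{2R}$ given its ends. Summing along the sequence,
\begin{equation}\label{eq:local}
|F(\omega)-F(\omega')|_\mu^2\leq C_1\,\E_a\big[v_{u'}-v_u\mid\xi_l=\omega_l\text{ for }l\notin(u,u')\big],
\end{equation}
where $C_1$ depends only on $R,\delta,p$ and $|\mathcal S|$.

\emph{Step 3: averaging out the schedule.} Let $s=R\lceil3\bar T/R\rceil$, and suppose that $t\geq s$. For $0\leq k<s/R$, put $D_k=\E_a|F^{kR}-F^{(k+1)R}|_\mu^2$. Martingale increments are orthogonal, so $D:=\E_a|F-F^s|_\mu^2=\sum_kD_k$.

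Let $k\geq1$ and $u=(k-1)R$. We construct two trajectories $\omega,\omega'$, each with law $\Prob_a$, from right to left. They are equal on $[u+2R,t]$, conditionally independent on $[u+R,u+2R]$, and coupled as in Step 1 on $[0,u+R]$. Let $\mathcal H$ be generated by their parts on $[u+R,t]$, and let $W=F^u(\omega)-F^u(\omega')$. Then
\[
\E[W\mid\mathcal H]=F^{u+R}(\omega)-F^{u+R}(\omega').
\]
Given the common part, the two terms on the right are independent with mean $F^{u+2R}$. Therefore,
\[
\E\big|\E[W\mid\mathcal H]\big|_\mu^2=2D_k,\qquad\E|W|_\mu^2\leq4\,\E_a|F^u-F^{u+2R}|_\mu^2=4(D_{k-1}+D_k).
\]
On $\mathcal G$, the vector $W$ is the average of $F(\omega)-F(\omega')$ over the common part on $[0,u]$. So \eqref{eq:local} gives $\E[\mathbf 1_{\mathcal G}|W|_\mu^2]\leq C_1\E_a(v_{u+2R}-v_u)$. Since $\Prob(\mathcal G^c\mid\mathcal H)\leq\epsilon$, the Cauchy--Schwarz inequality gives
\[
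\big|\E[W\mid\mathcal H]\big|_\mu^2\leq2\,\E[\mathbf 1_{\mathcal G}|W|_\mu^2\mid\mathcal H]+2\epsilon\,\E[|W|_\mu^2\mid\mathcal H].
\]
Taking expectations,
\begin{equation}\label{eq:Dk}
D_k\leq C_1\E_a(v_{(k+1)R}-v_{(k-1)R})+4\epsilon(D_{k-1}+D_k).
\end{equation}

For $k=0$, take $\omega,\omega'$ equal on $[R,t]$ and conditionally independent on $[0,R]$. Then $2D_0=\E|F(\omega)-F(\omega')|_\mu^2$. On $\mathcal G$ we use \eqref{eq:local}. For $\mathcal G^c$, condition on the two initial blocks. Each entry of $F(\omega)-F(\omega')$ is then a fixed convex combination of differences of entries of $f_R$, so its second moment is at most $4V(t-R)\leq4V(t-s)$ by \eqref{eq:pair}. Thus,
\[
D_0\leq C_1\E_a(v_R-v_0)+2\epsilon V(t-s).
\]
Adding this to \eqref{eq:Dk} for all $k\geq1$ gives $D\leq2C_1\E_a(v_s-v_0)+8\epsilon D+2\epsilon V(t-s)$. Hence,
\begin{equation}\label{eq:D}
D\leq3C_1\big(V(t-s)-V(t)\big)+\tfrac1{32}V(t-s).
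\end{equation}

\emph{Step 4: contraction.} We have $F^s=\bar M_{a\xi_s}(s)f_s$, and $\bar d(s)\leq1/8$ by \eqref{eq:submult}. Given $\xi_s$, the difference of two entries of $F^s$ is therefore a number in $[0,1/8]$ times a fixed convex combination of differences of entries of $f_s$. By \eqref{eq:pair}, $\E_a\var_\mu(F^s)\leq V(t-s)/32$. Orthogonality and \eqref{eq:D} now give
\[
V(t)=\E_a\var_\mu(F^s)+\E_a\var_\mu(F-F^s)\leq\tfrac1{16}V(t-s)+3C_1\big(V(t-s)-V(t)\big).
\]
That is, for all $t\geq s$,
\[
V(t)\leq\frac{3C_1+1/16}{3C_1+1}\,V(t-s).
\]
Since $s\leq(R+3)\bar T$ and $V(0)\leq1/4$, the function $V$ decays exponentially on the time scale $\bar T$, uniformly in $f$. Conditioning \eqref{eq:pair} on $\xi_t=b$ costs the bounded factor $1/P^t(a,b)$. This proves the bounds on $d(t)$ and $T$. The last claim follows from $\E\tau(M_t)\leq n^3d(t)$ and Markov's inequality.
\end{proof}

With a leader, the comparison is elementary.

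\begin{Proposition}\label{prop:leader}
For every schedule, a network with a leader satisfies $T\leq3\bar T$.
\end{Proposition}

\begin{proof}
Let $l$ be the leader. For $f\in[0,1]^n$, we have $|[M_tf]_i-f_l|\leq1-[M_t]_{il}$. Given the end modes, the right side has mean at most $\bar d(t)$. Opinions differ by at most one, so $d(t)^2\leq2\bar d(t)$. By \eqref{eq:submult}, this is at most $1/4$ at $t=3\bar T$.
\end{proof}

We turn to the converse in case (A). If $\pi_1(K)$ has no proper subgroup of finite index, there is no nontrivial connected finite cover from which to build a network. Instead, our agents measure distances in the universal cover $\tilde K$ and add them up.

Under Assumption~\ref{as:gradual}, the path $(\xi_u)$ lifts to a path $(\tilde\xi_u)$ of faces of $\tilde K$. Let $\ell_k$ be the expected graph distance between a uniform vertex of $\tilde\xi_0$ and an independently chosen uniform vertex of $\tilde\xi_k$.

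\begin{lemma}\label{lem:escape}
Under Assumption~\ref{as:gradual}, if $\pi_1(K)$ is infinite, then $\sup_{k\geq1}k|\ell_k-\ell_{k-1}|=\infty$.
\end{lemma}

\begin{proof}
In this proof, $c,C>0$ denote constants independent of $k$. Let $\Gamma\cong\pi_1(K)$ be the deck group, with the word length $|\cdot|$ of a finite symmetric generating set. Choosing one lift of each mode identifies the faces of $\tilde K$ with $\Gamma\times\mathcal S$. A step $a\to b$ lifts to $(g,a)\to(gh_{ab},b)$ for some $h_{ab}\in\Gamma$, with $h_{aa}=1$. Write $\tilde\xi_j=(g_j,\xi_j)$ with $g_0=1$, and let $m_k=1+\max_{j\leq k}\E|g_j|$.

Let $\nu_j^a$ be the law of $g_j$ given $\xi_j=a$, and let $H_j=\sum_a\varpi(a)H(\nu_j^a)$, where $H$ is the Shannon entropy. Write $\nu h$ for the right translate of a law $\nu$. The law $\nu_{j+1}^b$ is the mixture of the laws $\nu_j^ah_{ab}$ with weights $\varpi(a)P(a,b)/\varpi(b)$. Hence,
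\[
H_{j+1}-H_j=\sum_{a,b}\varpi(a)P(a,b)\,\mathrm{KL}\big(\nu_j^ah_{ab}\,\big\|\,\nu_{j+1}^b\big).
\]
Apply Pinsker's inequality to the terms $(a,b)$ and $(b,b)$. For every step $a\to b$, it gives
\[
\|\nu_j^ah_{ab}-\nu_j^b\|_1\leq C\sqrt{H_{j+1}-H_j}.
\]
Balls in $\Gamma$ grow at most exponentially, so $H_k\leq H(g_k)\leq Cm_k$. Also, $H_0=0$. Thus, some $j<k$ has $H_{j+1}-H_j\leq Cm_k/k$. Fix a mode $a$. Every generator is the product of the elements $h_{bb'}$ along a loop at $a$, and translations preserve $\|\cdot\|_1$. Therefore,
\[
\|\nu_j^ag-\nu_j^a\|_1\leq C|g|\sqrt{m_k/k}\qquad\text{for all }g\in\Gamma .
\]
By Markov's inequality, $\nu_j^a$ gives mass at least $3/4$ to the ball of radius $\varrho=4m_k/\varpi(a)$ around $1$. As $\Gamma$ is infinite, there is $g$ with $|g|=\lfloor2\varrho\rfloor+1$. The ball and its right translate by $g$ are disjoint, so the left side is at least one. It follows that $m_k\geq ck^{1/3}$.

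By the \v Svarc--Milnor lemma, $\E|g_j|\leq C(1+\ell_j)$. If $k|\ell_k-\ell_{k-1}|$ were bounded, we would have $m_k=O(\log k)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:counter}
Under Assumption~\ref{as:gradual}, let $k\geq1$ and $\ell_k\neq\ell_{k-1}$. There is a sequence of equal-neighbor networks, with two neighbors per agent in each layer and with $\bar T<\infty$, along which
\[
\liminf\frac{T}{\bar T}\geq\frac{p^2k^2(\ell_k-\ell_{k-1})^2}{200}.
\]
\end{lemma}

\begin{proof}
Consider a word of $k+1$ layers. If its consecutive letters are equal or adjacent in $K$, let $G$ be the distance between the ends of a lift of the word to $\tilde K$. Otherwise, let $G=0$. Then $0\leq G\leq k$. Choose $\alpha_u\in\xi_u$ uniformly and independently given $\xi$, and put
\[
Z_t=\sum_{u=1}^tG(\alpha_{u-k},\ldots,\alpha_u).
\]
Let $\tilde\alpha_u$ be the vertex of $\tilde\xi_u$ over $\alpha_u$. Consecutive modes are nested, so $(\tilde\alpha_u)$ is a lift of $(\alpha_u)$, and the $u$th term is the distance from $\tilde\alpha_{u-k}$ to $\tilde\alpha_u$. Consequently, \emph{changing one letter within its mode changes at most two terms, each by at most one}.

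\emph{The variance of $Z_t$.} The sum $Z_t$ is an additive functional of a finite irreducible aperiodic chain, that of the last $k+1$ modes and letters. So $\kappa^2=\lim_t\Var(Z_t)/t$ exists, and the central limit theorem holds with this variance. We claim that
\begin{equation}\label{eq:kappa}
\kappa\geq p\,k\,|\ell_k-\ell_{k-1}|>0 .
\end{equation}
Replace $P$ by $(1-\lambda)I+\lambda P$ with $0<\lambda\leq1$. This inserts pauses and keeps the stationary distribution. The mean of $Z_t$ becomes $t\sum_j\binom kj\lambda^j(1-\lambda)^{k-j}\ell_j$, whose derivative at $\lambda=1$ is $tk(\ell_k-\ell_{k-1})$. Differentiating the probabilities of the trajectories shows that this derivative also equals $\E[Z_tS]$, where
\[
S=\sum_{u=2-k}^t\Big(1-\frac{\mathbf 1\{\xi_u=\xi_{u-1}\}}{P(\xi_{u-1},\xi_{u-1})}\Big).
\]
The summands are martingale differences bounded by $1/p$. So $\E S=0$ and $\E S^2\leq(t+k)/p^2$. The Cauchy--Schwarz inequality and $t\to\infty$ give \eqref{eq:kappa}.

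\emph{The network.} Let $N$ be large and even. The agents are the pairs $(y,z)$, where $y=y_1\cdots y_k$ is a word of layers and $z\in\mathbb Z_N$. In layer $\beta$, the neighbors of $(y,z)$ are
\[
\big(y_2\cdots y_k\beta,\ z+G(y\beta)\big)\qquad\text{and}\qquad\big(y_2\cdots y_k\beta,\ z+G(y\beta)+1\big).
\]
After $t\geq k$ steps, the first coordinate of a walker consists of its last $k$ letters. For every $t$, its second coordinate has increased by $U_t=Z_t^y+B_t$. Here $Z_t^y$ is $Z_t$ with $y$ in place of $\alpha_{1-k}\cdots\alpha_0$, so $|Z_t^y-Z_t|\leq k^2$, and $B_t$ is an independent binomial variable with parameters $t$ and $1/2$.

\emph{Upper bound on $\bar T$.} Let $t=\lceil N^2/\kappa^2\rceil$. Condition on any possible values of $\xi_0$, $\xi_t$ and the last $k$ letters. The central limit theorem for $Z_t^y$ persists under this conditioning. Indeed, the first and last $\lceil t^{1/4}\rceil$ terms are negligible, and the conditional law of the remaining stretch has density $1+o(1)$ with respect to its stationary law.

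Let $\psi(q)$, $-N/2<q\leq N/2$, be the conditional Fourier coefficients of $U_t$ modulo $N$. For each fixed $q$, the central limit theorem gives $\limsup_N|\psi(q)|\leq e^{-2\pi^2q^2}$. The binomial term gives the summable bound
\[
|\psi(q)|\leq|\cos(\pi q/N)|^t\leq e^{-\pi^2q^2/(2\kappa^2)}.
\]
The total variation distance from the uniform law is at most $\frac12(\sum_{q\neq0}|\psi(q)|^2)^{1/2}$. By dominated convergence, it is below $1/4$ for large $N$, for each of the finitely many words $y$ and conditioning events. The law of the last $k$ letters does not depend on the starting agent. Hence, $\bar d(t)\leq1/2$ and $\bar T\leq\lceil N^2/\kappa^2\rceil$.

\emph{Lower bound on $T$.} Let $t\leq N^2/200$, and condition on the whole schedule. The first $k$ terms of $Z_t^y$ contribute at most $k^2$. The sum of the others is a function of $t$ independent letters, each of which changes it by at most two. Its variance is at most $t$ by the Efron--Stein inequality. So the conditional standard deviation of $U_t$ is at most $\sqrt{5t/4}+k^2\leq N/10$ for large $N$. Therefore, $\Phi=\E[e^{2\pi\mathrm iU_t/N}\mid\xi]$ satisfies
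\[
|\Phi|^2\geq1-\frac{4\pi^2}{N^2}\Var(U_t\mid\xi)>0.6 .
\]
Give each agent the initial opinion $(1+\cos(2\pi z/N))/2$, where $z$ is its second coordinate. At time $t$, the opinions of $(y,z)$ and $(y,z+N/2)$ differ by $\mathrm{Re}(e^{2\pi\mathrm iz/N}\Phi)$. The square of this difference averages to $|\Phi|^2/2$ over $z$. So $d(t)^2\geq0.3$ for all such $t$, and $T>N^2/200$. Together with \eqref{eq:kappa}, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{as:gradual}, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a constant $C$, depending only on the schedule, such that $T\leq C\bar T$ for every network.
\item[(ii)] The complex $K$ is simply connected.
\end{enumerate}
If (ii) fails, then (i) already fails for equal-neighbor networks with at most two neighbors per agent in each layer.
\end{theorem}

\begin{proof}
Case (A) of Proposition~\ref{prop:rate} shows that (ii) implies (i). If $\pi_1(K)$ is finite and nontrivial, its trivial subgroup is proper and has finite index, so Theorem~\ref{thm:consensus} gives a network with $\bar T<\infty=T$. If $\pi_1(K)$ is infinite, Lemmas~\ref{lem:escape} and~\ref{lem:counter} show that $T/\bar T$ is unbounded.
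\end{proof}

\section{Examples and Consequences}\label{sec:ex}

\subsection{The examples}

\emph{Two layers.} The modes of \cite{source} are $\{1\}$ and $\{1,2\}$. If they follow any irreducible aperiodic Markov chain, case (C) applies. Hence, $\bar T<\infty$ is necessary and sufficient for almost sure consensus, and $T\leq C\bar T$. Layer 1 may be decomposable, may have periodic classes, and may contain no self-loop. The same holds with any number of further layers.

\emph{Limited attention.} Let $L\geq3$, and let the modes of a gradual schedule be all sets of between one and $q$ layers. For $q=2$, the complex is a complete graph, whose fundamental group is free and nontrivial. So expected opinions can predict a false consensus. For $q\geq3$, every triangle is filled, and the complex is simply connected. So $T\leq C\bar T$, although no layer is always active.

\emph{The role of memory.} In the six-agent example of Section~\ref{sec:conv}, let the schedule choose each of its three possible moves with probability $1/3$. The lifted chain is a lazy walk on a cycle of length $12$, so
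\[
\bar d(t)=O\Big(\big((1+\sqrt3)/3\big)^t\Big),\qquad\text{whereas}\qquad d(t)\geq1/\sqrt2\quad\text{for all }t .
\]
If the same six modes are drawn independently with the same frequencies, then case (D) applies and $T\leq C\bar T$ on every network. The false prediction is thus caused by the order in which the modes occur.

\subsection{Undecidability}

From a finite presentation of a group, one can compute a connected simplicial complex of dimension at most two with that fundamental group. Higman's group \cite{higman} is finitely presented, infinite, and has no proper subgroup of finite index. Hence, all three cases listed in the introduction occur with at most three layers active at a time.

\begin{corollary}
Consider gradual schedules on complexes of dimension at most two in which the next mode is uniform among the possible ones. No algorithm decides from $K$ whether property (i) of Theorem~\ref{thm:consensus} holds, and none decides property (i) of Theorem~\ref{thm:rate}. For simply connected $K$, the best constant in Theorem~\ref{thm:rate} is not bounded by any computable function of $L$.
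\end{corollary}

\begin{proof}
It is undecidable whether a finitely presented group has a proper subgroup of finite index \cite{bw}, and whether it is trivial (the Adian--Rabin theorem \cite{rabin}). This gives the first two claims.

Suppose that a computable bound $C(L)$ existed. Given $K$, we could search in parallel for a proof that $\pi_1(K)$ is trivial and for an equal-neighbor network with $\bar T<\infty$ and $T>C(L)\bar T$. Such a network can be recognized in finite time, because the maxima defining $\bar d(t)$ and $d(t)^2$ are attained in $\{0,1\}^n$ and are rational. By Theorem~\ref{thm:rate}, exactly one search succeeds. This would decide triviality.
\end{proof}

\section{Conclusions}\label{sec:concl}

Under gradual Markov switching, whether expected opinions are reliable on all networks depends only on which layers can be active together. They decide consensus exactly when the activation complex has no nontrivial connected finite cover. They give the mean-square consensus time up to a network-independent factor exactly when it is simply connected. A leader, bidirectional equal-neighbor layers of bounded degree, or an always active layer each give such a comparison without any topological condition.

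Two questions remain. First, our constants depend on the schedule and can be very large. This is unavoidable in general, but good constants should be available for simple schedules, such as independent on and off layers. Second, for Markov schedules that are not gradual we have given only sufficient conditions, and an exact criterion for them is open.

\end{document}
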